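\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}

\title{\bf Short Proofs for Kidney Exchange with Dual Donors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent In dual-donor kidney exchange, a patient brings up to two donors,
both of whom may give a kidney if the patient receives one. The problem
$(k,\ell)$-DDKE asks to serve as many patients as possible with cycles of
length at most $k$ and chains of length at most $\ell$. Caragiannis, Gawron,
Hansen, and Zhang proved that $(k,1)$-DDKE is NP-hard to approximate within
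$4064/4063-\eps$ for every $2\le k\le\infty$. We give a simpler proof of this
theorem, with the same gap. All cycles in our instances have length two, and a
truth assignment can be read off any feasible allocation, optimal or not. We
also simplify two companion results. A single recurrence shows that
$(k,\infty)$-DDKE, for $2\le k\le\infty$, is NP-hard to approximate within any
constant. For $(2,1)$-DDKE, an elementary local search dispenses with the
set-packing algorithm used before, and raises the approximation ratio from
$36/67-\eps$ to $5/8$.
\end{abstract}

\section{Introduction}

Many patients who need a kidney have a willing living donor from whom they
cannot receive one. Kidney exchange lets such patients trade
donors~\cite{RSU04,RSU05}. In the classical model every patient has one donor,
and clearing the exchange means packing disjoint cycles in a directed graph.
This takes polynomial time if cycles are limited to two patients or not limited
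at all, and it is APX-hard for every fixed limit of three or
more~\cite{ABS07,BMR09}.

\subsection{Dual-donor kidney exchange}

Caragiannis, Gawron, Hansen, and Zhang~\cite{CGHZ26} let a patient bring two
donors who may both donate. One of them can close a cycle while the other
starts a chain. The resulting optimization problem, with cycle length at most
$k$ and chain length at most $\ell$, is called $(k,\ell)$-DDKE. Their central
complexity result is that the shortest possible chains already destroy both
tractable cases: for every $2\le k\le\infty$, it is NP-hard to approximate
$(k,1)$-DDKE within $4064/4063-\eps$.

Our main purpose is to prove this result more simply (Theorem~\ref{thm:main}).
We represent a variable by two $2$-cycles that share a patient. An allocation
contains at most one of them, and the clauses of a literal can be served on
behalf of that literal only if its cycle is present. This is the entire
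soundness argument.

We also revisit two other results of~\cite{CGHZ26}. Theorem~\ref{thm:long}
states that, for $2\le k\le\infty$, approximating $(k,\infty)$-DDKE within any
constant is NP-hard. Theorem~\ref{thm:alg} gives a polynomial-time
$5/8$-approximation for $(2,1)$-DDKE, where the earlier ratio approached
$36/67\approx0.537$. The only outside result that we use is the hardness of
bounded-occurrence MAX-3SAT due to Berman, Karpinski, and Scott~\cite{BKS03},
which is also the starting point in~\cite{CGHZ26}. We do not revisit the
stronger polynomial inapproximability factor stated in~\cite{CGHZ26} for
$k<\infty$ and $\ell=\infty$, or the results there on incentives.

\subsection{Related work and comparison}

Exchanges in which several donors give on behalf of one patient were
considered earlier, for instance in the clubs of Farina, Dickerson, and
Sandholm~\cite{FDS17}; see~\cite{CGHZ26} for further background. The only
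earlier proof of Theorem~\ref{thm:main} that we know
is~\cite[Lemma~2 and Theorem~4]{CGHZ26}. We keep its source problem, its
representation of clauses by patients without donors, and its idea that the
donors left over by the cycles encode a truth value. Simulating an altruistic
donor by a $2$-cycle is also taken from~\cite{CGHZ26}. What we change is the
variable gadget. Theirs must serve its own four patients, and it admits
$2$-cycles, $4$-cycles, and internal chains. Their proof classifies these
configurations and then uses an exchange argument to remove the unwanted ones
from an optimal allocation. We let an outside donor serve the patient that our
gadget leaves out. Neither the classification nor the exchange argument is
then needed.

For unbounded cycles and chains, \cite[Lemma~12 and Theorem~13]{CGHZ26} build
a five-layer gadget from H{\aa}stad's theorem~\cite{H01} and arrange copies of
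it in a tree. Such self-improvement was used for longest paths by Karger,
Motwani, and Ramkumar~\cite{KMR97}, and for the closely related problem of
maximum binary trees in acyclic digraphs by Chandrasekaran et
al.~\cite{CGIKLZ}. We keep the tree but use the small gadget
of~\cite[Figure~7]{CGHZ26}. The authors of~\cite{CGHZ26} mention this
possibility and set it aside in order to work with satisfiable formulas. We
observe that the optimum obeys an exact recurrence, so satisfiability is not
needed.

The algorithm of~\cite{CGHZ26} takes the best of a maximum matching and two
runs of Cygan's set-packing algorithm~\cite{C13}. Ours uses neither
subroutine. Local search with exchanges of bounded size is classical for
packing problems~\cite{HS89}. Cutting alternating paths into short exchanges
is familiar from the work of Lee, Sviridenko, and Vondr\'ak~\cite{LSV10} and of
Feldman, Naor, Schwartz, and Ward~\cite{FNSW11}, and it gives the ratio
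$1/2-\eps$ for monotone submodular objectives over matchings. We get past
$1/2$ by counting the patients who lie on a cycle in both the local and the
global optimum.

\section{Preliminaries}

We use the model of~\cite{CGHZ26}. A \emph{kidney exchange graph} is a directed
graph whose nodes are patients and donors. Each donor $d$ belongs to exactly
one patient $p$, which is recorded by an edge $p\to d$, and each patient has at
most two donors. An edge $d\to q$ means that $d$ is compatible with the patient
$q$. Donors are incompatible with their own patients.

\begin{definition}[Allocation]
An \emph{allocation} is a set of transplants from donors to compatible
patients in which every donor gives at most once, every patient receives at
most once, and a donor gives only if the donor's own patient receives. The
patients who receive are \emph{served}.
\end{definition}

We identify an allocation with the subgraph formed by its transplant edges and
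the edges into the donors who give. Every node of this subgraph has indegree
one, so its cycles are disjoint and no edge enters a cycle from outside. A
\emph{chain} is a directed path from a donor to a patient that remains after
the cycles are deleted. The \emph{length} of a cycle or chain is its number of
patients. A patient outside the cycles who has a giving donor is the first
patient of a chain of length two, and conversely. Therefore:
\begin{equation}\label{eq:short}
\parbox{0.8\textwidth}{\emph{All chains have length at most one if and only if
every donor who gives belongs to a patient on a cycle of the allocation.}}
\tag{$*$}
\end{equation}

\section{Problem variants and their complexity}

\begin{definition}[Dual-donor kidney exchange]
The problem $(k,\ell)$-DDKE asks, for a given kidney exchange graph, for an
allocation that serves as many patients as possible and whose cycles and chains
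have length at most $k$ and $\ell$, respectively. Either bound may be $\infty$.
We write $\OPT$ for the optimal value.
\end{definition}

Call a CNF formula \emph{regular} if each clause has exactly three literals and
each literal has exactly two occurrences. We write $n$ for its number of
variables, $m$ for its number of clauses, and $\sigma$ for the largest number
of clauses that one assignment satisfies. Counting occurrences gives $4n=3m$.

\begin{theorem}[Berman, Karpinski, and Scott~{\cite[Theorem~2]{BKS03}}]
\label{thm:bks}
For every $0<\eps<1/2032$, it is NP-hard to distinguish regular formulas with
$\sigma\ge(1-\eps)m$ from regular formulas with $\sigma\le(1015/1016+\eps)m$.
\end{theorem}

Here and in the next theorem, the upper bound on $\eps$ just says that the two
cases do not overlap. In our reductions, every clause is represented by a
\emph{clause patient}. We denote by $a(\lambda)$ and $b(\lambda)$ the clause
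patients of the two occurrences of a literal $\lambda$.

We can now prove the main result, which is~\cite[Theorem~4]{CGHZ26}.

\begin{theorem}\label{thm:main}
Let $2\le k\le\infty$ and $0<\eps<1/2032$. Given an instance of $(k,1)$-DDKE
with $N$ patients, it is NP-hard to distinguish $\OPT\ge(1-\eps/4)N$ from
$\OPT\le(4063/4064+\eps/4)N$. Hence, approximating $(k,1)$-DDKE within any
constant factor smaller than $4064/4063$ is NP-hard.
\end{theorem}

\begin{proof}
Take a regular formula. By passing to two disjoint copies, we may assume that
$n$ is even. Create $m$ clause patients without donors, three patients
$h_x,p_x,p_{\neg x}$ for each variable $x$, and $n$ further patients, called
\emph{helpers}, grouped in pairs. Thus $N=4n+m=4m$. The table lists all donors,
where $x$ ranges over the variables and $\lambda\in\{x,\neg x\}$; see also
Figure~\ref{fig:gadget}.
\begin{center}
\begin{tabular}{lll}
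\hline
patient & donor & compatible with\\
\hline
$h_x$ & $s_\lambda$ & $p_\lambda$ and $b(\neg\lambda)$\\
$p_\lambda$ & $r_\lambda$ & $h_x$\\
$p_\lambda$ & $e_\lambda$ & $a(\lambda)$\\
a helper & first donor & the other helper of the pair\\
a helper & second donor & all $2n$ patients $p_\lambda$\\
\hline
\end{tabular}
\end{center}
No edge leaves a clause patient, and no edge enters a helper pair from outside.
So, apart from the $2$-cycles of the helper pairs, the only cycles in the graph
are the $2$-cycles
\[
Z_\lambda:\quad h_x\to s_\lambda\to p_\lambda\to r_\lambda\to h_x .
\]
We show that $\OPT=4n+\sigma$.

Given an assignment that satisfies $\sigma$ clauses, take the helper cycles and
the cycle $Z_\lambda$ of every true literal $\lambda$. Let the second donors of
the $n$ helpers serve the patients of the $n$ false literals. For each true
literal $\lambda$, the donors $e_\lambda$ and $s_{\neg\lambda}$ are unused and
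belong to patients on $Z_\lambda$, so they are free to serve $a(\lambda)$ and
$b(\lambda)$. Use one such donor for each satisfied clause. This serves
$4n+\sigma$ patients and is feasible by~\eqref{eq:short}.

Conversely, take any feasible allocation. As $Z_x$ and $Z_{\neg x}$ share
$h_x$, it contains at most one of them. Hence, some assignment makes $\lambda$
true whenever $Z_\lambda$ is in the allocation. A served clause patient
receives from $e_\lambda$ or $s_{\neg\lambda}$ for some literal $\lambda$ of
the clause. By~\eqref{eq:short}, this donor's patient lies on a cycle of the
allocation. That cycle must use the patient's other donor, $r_\lambda$ or
$s_\lambda$, so it is $Z_\lambda$ and the clause is satisfied. Thus at most
$\sigma$ clause patients are served, and there are only $4n$ other patients.

We conclude that $\OPT/N=(3+\sigma/m)/4$, and Theorem~\ref{thm:bks} gives the
stated gap. The ratio of the two thresholds tends to $4064/4063$ as
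$\eps\to0$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.75, transform shape,
  pat/.style={circle,draw,minimum size=11mm,inner sep=0pt},
  don/.style={rectangle,draw,minimum size=8mm,inner sep=0pt},
  idle/.style={-Stealth,gray},
  used/.style={-Stealth,very thick,blue}]
\node[pat] (h)  at (0,0)     {$h_x$};
\node[don] (st) at (-2,1)    {$s_x$};
\node[don] (rt) at (-2,-1)   {$r_x$};
\node[pat] (pt) at (-4,0)    {$p_x$};
\node[don] (et) at (-6,0)    {$e_x$};
\node[pat] (ct) at (-8,0)    {$a(x)$};
\node[pat] (bf) at (-2,2.8)  {$b(\neg x)$};
\node[don] (sf) at (2,1)     {$s_{\neg x}$};
\node[don] (rf) at (2,-1)    {$r_{\neg x}$};
\node[pat] (pf) at (4,0)     {$p_{\neg x}$};
\node[don] (ef) at (6,0)     {$e_{\neg x}$};
\node[pat] (cf) at (8,0)     {$a(\neg x)$};
\node[pat] (bt) at (2,2.8)   {$b(x)$};
\node (gl) at (-4,-1.9) {helpers};
\node (gr) at (4,-1.9)  {helpers};
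\foreach \src/\dst in {h/st,st/pt,pt/rt,rt/h,pt/et,et/ct,h/sf,sf/bt,gr/pf}
  \draw[used] (\src) -- (\dst);
\foreach \src/\dst in {st/bf,sf/pf,pf/rf,rf/h,pf/ef,ef/cf,gl/pt}
  \draw[idle] (\src) -- (\dst);
\end{tikzpicture}
\caption{The nodes of a variable $x$ and the patients of its clauses. Patients
are circles and donors are squares. The bold edges are those available when
$x$ is set to true.}
\label{fig:gadget}
\end{figure}

When chains are unbounded, a served clause patient can start a new copy of the
formula. This multiplies the gap.

\begin{theorem}\label{thm:long}
For every $2\le k\le\infty$, approximating $(k,\infty)$-DDKE within any
constant factor is NP-hard.
\end{theorem}

\begin{proof}
Given a regular formula with variables $x_1,\dots,x_n$, we define acyclic
graphs $B_1,B_2,\dots$. The graph $B_t$ has patients $w_1,\dots,w_n$, a patient
$p_\lambda$ for each literal, and $m$ clause patients. We call $w_1$ its
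\emph{entry}. Patient $w_i$ has one donor compatible with $p_{x_i}$ and
$p_{\neg x_i}$ and, if $i<n$, another compatible with $w_{i+1}$. Patient
$p_\lambda$ has one donor compatible with $a(\lambda)$ and another compatible
with $b(\lambda)$. If $t>1$, then $B_t$ also contains a private copy of
$B_{t-1}$ for each clause patient, who has one donor compatible with the entry
of that copy.

By acyclicity, nobody in a copy is served unless its entry is. Let $v_t$ be the
largest number of patients of $B_t$ that can be served when an outside donor
serves the entry, and let $v_0=0$. At most one of $p_{x_i}$ and $p_{\neg x_i}$
is served, so at most $\sigma$ clause patients are. Following a best assignment
attains these bounds and serves all the $w_i$. Hence
\[
v_t=2n+\sigma+\sigma v_{t-1}=(2n+\sigma)(1+\sigma+\dots+\sigma^{t-1}).
\]
Complete $B_t$ to an instance by adding two patients on a $2$-cycle, one of
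whom has a second donor compatible with the entry. This is the only cycle, so
$\OPT=2+v_t$ for every $k\ge2$. The all-true or the all-false assignment
satisfies half of the clauses, so $\sigma\ge m/2\ge2$ and $2n\le3\sigma$. It
follows that $\sigma^t\le\OPT\le9\sigma^t$.

For fixed $t$, the instance has size $O(m^t)$. With $\eps=1/4064$, the two
cases of Theorem~\ref{thm:bks} give $\OPT\ge(4063m/4064)^t$ and
$\OPT\le9\,(4061m/4064)^t$. The ratio of these bounds exceeds any given
constant once $t$ is large enough.
\end{proof}

\section{Algorithmic results}

We turn to $(2,1)$-DDKE. A \emph{structure} is a $2$-cycle together with at
most two chains of length one that start at the remaining donors of its
patients. It serves at most four patients, and the two on the cycle form its
\emph{core}. A feasible allocation is the same thing as a set of
patient-disjoint structures. We write $V(\cA)$ for the set of patients served
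by an allocation $\cA$, and $|\cA|$ for its number of structures.

Let $\cA$ and $\cQ$ be feasible allocations. To \emph{insert} $\cQ$ into $\cA$,
delete each structure of $\cA$ whose core meets a core of $\cQ$, and add $\cQ$.
All cores are now disjoint. A patient who is served twice therefore receives
through at least one chain, and we drop one such chain. The result is a
feasible allocation that serves exactly
\begin{equation}\label{eq:insert}
\bigl(V(\cA)\setminus R(\cQ)\bigr)\cup V(\cQ),
\end{equation}
where $R(\cQ)$ denotes the set of patients of the deleted structures. The
algorithm is as follows.
\begin{itemize}
\item Start with the empty allocation $\cA$.
\item As long as possible, insert a feasible allocation $\cQ$ with $|\cQ|\le7$
that either increases $|V(\cA)|$, or preserves $|V(\cA)|$ and increases
$|\cA|$.
\end{itemize}

\begin{theorem}\label{thm:alg}
This algorithm runs in polynomial time and serves at least $\frac58\OPT$
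patients on every instance of $(2,1)$-DDKE.
\end{theorem}

\begin{proof}
With $N$ patients there are $O(N^4)$ structures, so each step can be carried
out by enumeration. The pair $(|V(\cA)|,|\cA|)$ increases lexicographically, so
there are at most $(N+1)^2$ steps.

Let $\cA$ be the output, let $\cO$ be an optimal allocation, and put $A=V(\cA)$
and $O=V(\cO)$. For $T\in\cO$, let $s(T)$ be the number of patients in the core
of $T$ who also lie in a core of $\cA$. Then $s(T)\ge1$, since otherwise
inserting $T$ would add a structure and lose no patient. For $\cQ\subseteq\cO$,
put $s(\cQ)=\sum_{T\in\cQ}s(T)$. The $s(\cQ)$ patients counted here lie in both
$R(\cQ)$ and $V(\cQ)$. By~\eqref{eq:insert}, inserting $\cQ$ therefore loses at
most $|R(\cQ)|-s(\cQ)$ patients and gains $|V(\cQ)\setminus A|$. Since the
algorithm has stopped,
\begin{equation}\label{eq:local}
|V(\cQ)\setminus A|\le|R(\cQ)|-s(\cQ)
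\qquad\text{for all }\cQ\subseteq\cO\text{ with }|\cQ|\le7.
\end{equation}

Form a multigraph on the node set $\cO$ as follows: each structure of $\cA$
whose core meets the cores of two different structures of $\cO$ is an edge
between them. The degree of $T$ is at most $s(T)\le2$, so the components are
paths and cycles. Partition $\cO$ into \emph{pieces} by keeping whole the
components with at most seven nodes, and cutting the others into paths of four
to seven nodes.

Let $c(\cQ)\le2$ be the number of edges that leave a piece $\cQ$. We claim that
\begin{equation}\label{eq:piece}
s(\cQ)\ge|\cQ|+2c(\cQ).
\end{equation}
If $c(\cQ)=0$, this follows from $s(T)\ge1$. Otherwise, $\cQ$ is a path with
$|\cQ|\ge4\ge2+c(\cQ)$ nodes, and summing degrees gives
$s(\cQ)\ge2(|\cQ|-1)+c(\cQ)\ge|\cQ|+2c(\cQ)$.

A structure of $\cA$ is deleted by at most one piece, unless it is an edge
between two pieces, in which case it is deleted by exactly those two. There are
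$\frac12\sum_{\cQ}c(\cQ)$ such edges, with at most four patients each. Hence
$\sum_{\cQ}|R(\cQ)|\le|A|+2\sum_{\cQ}c(\cQ)$. Summing~\eqref{eq:local} over the
pieces and applying~\eqref{eq:piece}, we get
\[
|O|-|A|\;\le\;|O\setminus A|\;\le\;|A|-|\cO|\;\le\;|A|-\tfrac14|O|,
\]
that is, $|A|\ge\frac58|O|$.
\end{proof}

\section{Conclusion and open problems}

Two $2$-cycles through a common patient suffice to encode a variable in
dual-donor exchange, and this leads to a short proof that $(k,1)$-DDKE is
APX-hard for all $2\le k\le\infty$. Unless $\mathrm{P}=\mathrm{NP}$, the
approximation threshold of $(2,1)$-DDKE lies between $5/8$ and $4063/4064$, and
its value remains open. The running time of our algorithm has a large exponent,
so it would be useful to know what smaller insertions achieve. Our analysis
relies on cores having two patients. In particular, it does not answer the
question of~\cite{CGHZ26} whether $(\infty,1)$-DDKE admits a ratio above $1/2$.

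\end{document}
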